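# Pareto-Optimal Linear Programming over the Unit Cube: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-Pareto asks for the maximum of a linear function over the Pareto-optimal points of a polytope. Van Rossum and Dollevoet prove that its decision version is NP-complete by way of a theorem on bipartite matchings. We give a direct proof. If every vertex of a graph chooses a number in $[0,1]$ and earns that number minus twice the sum of its neighbours' numbers, then the largest total of a Pareto-optimal choice is the independence number. Hardness therefore holds already on the unit cube, and extends to approximation. Separately, we give a short proof of the matching theorem.

## 1 Introduction

An outcome is Pareto-optimal when every change that helps one agent harms another. There are usually many such outcomes, and a planner may wish to select the best one according to an objective of their own. When the constraints, the payoffs and the objective are all linear, van Rossum and Dollevoet (2025) call this problem Max-Pareto. In multi-objective programming, it is known as optimisation over the efficient set (Philip, 1972; Benson, 1984).

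The main result of van Rossum and Dollevoet (2025) is that the decision version of Max-Pareto is NP-complete. They reduce from a constrained matching problem whose hardness is due to Saban and Sethuraman (2015). Their proof uses a separation theorem, total unimodularity, and the fact that Pareto-optimal bipartite matchings are fractionally Pareto-optimal. They derive this last fact from Hall's theorem by an induction on blocking sets.

The hardness itself has a longer history. Kuno (2010) shows that linear optimisation over the efficient set is NP-hard; we have not been able to consult the details of his argument. The shortest earlier route that we know passes through bilevel programming. Audet et al. (1997) make each variable $x_i$ of a 0–1 program binary by means of an auxiliary variable $y_i\le\min\{x_i,1-x_i\}$, which a follower maximises and the leader forces to zero. Fülöp (1993) translates bilevel programs into optimisation over an efficient set, using additional agents whose payoffs hold the leader's variables fixed.

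In this note, we show that no such encoding is needed. Our reduction from Independent Set has one variable and one agent per vertex, no constraints other than $0\le x\le 1$, and no rounding step. Its correctness rests on two observations, each proved in a few lines from the definition of dominance. We have not seen this reduction before, although its ingredients are familiar. Penalising adjacent vertices is standard in continuous formulations of Independent Set (Abello et al., 2001), and maximal independent sets arise as Nash equilibria of network games (Bramoullé and Kranton, 2007). Our argument for membership in NP is classical.

Section 2 states the problem, and Section 3 provides the vertex property needed for membership in NP. Section 4 contains the reduction, and Section 5 concludes NP-completeness. Section 6, on which nothing else depends, reproves the matching theorem.

## 2 Problem Description

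An instance consists of a nonempty polytope $\mathcal X=\{x\in\mathbb R^k: Ax\le b\}$, a payoff matrix $U$ with one row for each of $n$ agents, and an objective vector $c$. All data are rational. A solution $x\in\mathcal X$ pays $(Ux)_i$ to agent $i$.

A solution $y$ *dominates* $x$ if $Uy\ge Ux$ and $Uy\ne Ux$. We write $\mathcal X_P$ for the set of *Pareto-optimal* solutions, that is, those not dominated by any $y\in\mathcal X$. Max-Pareto is the problem
$$\max\{c^\top x: x\in\mathcal X_P\}.$$
Its decision version asks, for a given rational threshold $t$, whether some $x\in\mathcal X_P$ satisfies $c^\top x\ge t$.

## 3 Structural Properties

We need only one general property, which will supply short certificates. It is well known (see Benson, 1984), and its proof requires no supporting hyperplanes.

**Lemma 1.** *For every $x\in\mathcal X_P$, some vertex $z$ of $\mathcal X$ is Pareto-optimal and satisfies $c^\top z\ge c^\top x$.*

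*Proof.* Write $x$ as a convex combination of vertices with positive coefficients. One of these vertices, say $z$ with coefficient $\lambda$, satisfies $c^\top z\ge c^\top x$. If some $y\in\mathcal X$ dominated $z$, then replacing $z$ by $y$ in the combination would give a point $x+\lambda(y-z)\in\mathcal X$ that dominates $x$. ∎

## 4 Pareto-Optimal Independent Sets

Let $G=(V,E)$ be a simple graph, and let $N(i)$ be the set of neighbours of vertex $i$. We associate the following instance with $G$.

- *Feasible region:* $\mathcal X=[0,1]^V$.
- *Payoffs:* the agents are the vertices, and agent $i$ receives
$$(Ux)_i=x_i-2\sum_{j\in N(i)}x_j .$$
- *Objective:* $c^\top x=\sum_{i\in V}x_i$.

Informally, $x_i$ is the volume at which resident $i$ plays music, and a neighbour's music annoys twice as much as one's own pleases. Two noisy neighbours can then both gain by turning the volume down.

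**Lemma 2.** *In the instance associated with $G$:*

1. *the support $\{i:x_i>0\}$ of every Pareto-optimal solution $x$ is an independent set;*
2. *the incidence vector of every maximal independent set is Pareto-optimal.*

*Proof.* (1) Suppose that $x_i,x_j\ge\varepsilon>0$ for adjacent vertices $i$ and $j$. Lower both coordinates by $\varepsilon$. Agents $i$ and $j$ each gain $2\varepsilon-\varepsilon>0$, and no other agent loses. Hence $x$ is dominated.

(2) Let $x$ be the incidence vector of a maximal independent set $S$, and let $y\in\mathcal X$ satisfy $Uy\ge Ux$. For each $i\in S$ we have $(Uy)_i\ge(Ux)_i=1$, which forces $y_i=1$ and $y_j=0$ for all $j\in N(i)$. By maximality, every vertex outside $S$ has a neighbour in $S$. Hence $y=x$, so no solution dominates $x$. ∎

## 5 Complexity

We use three standard facts. It is NP-complete to decide whether a graph has an independent set of size at least $t$ (Karp, 1972). The vertices of a rational polytope have encoding length polynomial in that of its defining inequalities (Schrijver, 1986, Chapter 10). Linear programs are solvable in polynomial time (Khachiyan, 1979).

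**Theorem 3.** *The decision version of Max-Pareto is NP-complete. This holds even when $\mathcal X$ is the unit cube, $c$ is the all-ones vector, and $U$ is symmetric with entries in $\{-2,0,1\}$.*

*Proof.* We first show membership in NP. By Lemma 1, a yes-instance has a Pareto-optimal vertex $z$ with $c^\top z\ge t$, and this vertex is a certificate of polynomial size. The verifier checks that $Az\le b$ and $c^\top z\ge t$. It then solves the linear program
$$\max\{\mathbf 1^\top U(y-z): Ay\le b,\ Uy\ge Uz\},$$
whose value is zero exactly when $z$ is Pareto-optimal.

For hardness, take a graph $G$ and an integer $t$. Construct the instance of Section 4, which takes polynomial time, and use $t$ as its threshold. We claim that $G$ has an independent set of size at least $t$ if and only if this is a yes-instance.

($\Rightarrow$) Extend the independent set to a maximal one. Its incidence vector has objective value at least $t$ and is Pareto-optimal by Lemma 2(2).

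($\Leftarrow$) Let $x\in\mathcal X_P$ satisfy $\sum_i x_i\ge t$. Since every $x_i\le1$, the support of $x$ has at least $t$ elements. It is independent by Lemma 2(1). ∎

The negative entries of $U$ are not essential. Introduce variables $\bar x_j=1-x_j$ and pay agent $i$ the amount $x_i+2\sum_{j\in N(i)}\bar x_j$. This adds the constant $2|N(i)|$ to its payoff, and so leaves dominance unchanged.

Because the reduction preserves objective values, it also rules out approximation.

**Proposition 4.** *Fix $\delta>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a Pareto-optimal solution whose value is within a factor $n^{1-\delta}$ of the optimum, even on the instances of Section 4.*

*Proof.* By the proof of Theorem 3, the optimum equals the independence number of $G$. The support of any Pareto-optimal solution is an independent set whose size is at least the value of that solution. Such an algorithm would therefore approximate the maximum independent set of an $n$-vertex graph within a factor $n^{1-\delta}$, which is NP-hard (Zuckerman, 2007). ∎

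## 6 Fractionally Pareto-Optimal Matchings

The matching theorem of van Rossum and Dollevoet (2025) is no longer needed for Theorem 3, but it is of independent interest. It is closely related to the description of Pareto-optimal matchings as outcomes of serial dictatorships with ties (Krysta et al., 2019). We prove it directly, using the familiar device of trading along a cycle (Abraham et al., 2004).

Consider a bipartite graph with agents $V_1$, objects $V_2$ and real edge weights $w_{ij}$. A matching pays each agent the weight of its edge, or zero if the agent is unmatched. A matching is *Pareto-optimal* (PO) if no matching dominates it. It is *fractionally Pareto-optimal* (fPO) if no convex combination of the payoff vectors of matchings dominates its own payoff vector.

**Theorem 5** (van Rossum and Dollevoet, 2025). *Every PO matching is fPO.*

*Proof.* Add $|V_2|$ dummy agents and $|V_1|$ dummy objects, and join every agent–object pair that contains a dummy by an edge of weight zero. Every matching of the original graph extends to a perfect matching of the new graph, and every perfect matching restricts to a matching of the original graph. Neither operation changes any payoff, so it suffices to consider perfect matchings. We view these as permutations, labelling the objects so that the given matching is the identity.

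Suppose that the identity is dominated by a convex combination, with positive coefficients, of a set $\Pi$ of perfect matchings. Let $S$ be the set of agents $i$ with $w_{i,\pi(i)}>w_{ii}$ for some $\pi\in\Pi$. This set is nonempty. An agent $i\notin S$ never gains and does not lose on average, so $w_{i,\pi(i)}=w_{ii}$ for every $\pi\in\Pi$.

Draw an arc $i\to j$ whenever $(i,j)$ is an edge with $w_{ij}\ge w_{ii}$. Let $R(i)$ be the set of agents reachable from $i$, including $i$ itself. Choose $i\in S$ with $|R(i)|$ smallest, and $\pi\in\Pi$ with $w_{i,\pi(i)}>w_{ii}$. Let $j$ be the first member of $S$ in the sequence $\pi(i),\pi^2(i),\dots$, which exists because the sequence returns to $i$. Every step from $i$ to $j$ is an arc, so
$$R(j)\subseteq R(\pi(i))\subseteq R(i).$$
By the choice of $i$, these three sets are equal. In particular, there is a simple path from $\pi(i)$ to $i$, and the arc $i\to\pi(i)$ closes it to a cycle. Give each agent on this cycle the object of its successor. Nobody loses and $i$ gains, so the identity is not PO. ∎

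We have allowed the empty matching, whereas van Rossum and Dollevoet exclude it. The theorem also holds under their convention. Suppose that a nonempty matching $M$ is dominated by a convex combination of nonempty matchings, but by no single nonempty matching. By Theorem 5, the empty matching dominates $M$, so $M$ contains an edge $(i,j)$ of negative weight. Deleting this edge improves $M$, so $M=\{(i,j)\}$. All weights must be negative, since an edge of nonnegative weight would dominate $M$ on its own. The combination can then match no agent other than $i$. It thus consists of single edges at $i$, and the best of these dominates $M$, a contradiction.
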